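# A Short Utility Proof for Differentially Private SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent ascent (DP-SGDA) is a basic method for solving minimax problems on sensitive data. The main theorem of Yang et al. (2022) states that it attains the optimal weak primal-dual population risk on convex-concave problems, using order $n$ iterations for smooth losses and order $n^2$ for nonsmooth losses. In this paper, we give one short argument for both statements. The idea is to measure the discrepancy between two runs by the maximum of their distance and a fixed floor of order $1/\sqrt n$. In this measure, every Lipschitz loss behaves like a smooth loss with constant $2\sqrt n$, and stability follows from a single linear recursion. The proof is self-contained and keeps the original algorithm, assumptions, parameter ranges and rate.

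## 1 Introduction

Many learning tasks are games between a minimizing variable $w$ and a maximizing variable $v$. They lead to the problem

$$
\min_{w\in\mathcal W}\max_{v\in\mathcal V}\Big\{F(w,v):=\mathbb E_{z\sim\mathcal D}[f(w,v;z)]\Big\},
$$

with nonempty closed convex sets $\mathcal W\subseteq\mathbb R^{d_1}$ and $\mathcal V\subseteq\mathbb R^{d_2}$. The learner sees $\mathcal D$ only through an i.i.d. sample $S=(z_1,\dots,z_n)$. To protect this sample with differential privacy (Dwork et al., 2006), DP-SGDA adds Gaussian noise to each mini-batch gradient.

Yang et al. (2022, Theorem 2) proved that, for convex-concave $f$, the weak primal-dual risk of DP-SGDA is of order at most

$$
\beta:=\max\Big\{\frac1{\sqrt n},\ \frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big\},\qquad d=\max\{d_1,d_2\},
$$

where $(\epsilon,\delta)$ is the privacy budget. The difficult step is stability: replacing one example must barely move the iterates.

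For smooth losses, the distance between the two runs obeys a linear recursion. For nonsmooth losses this fails, because one step can separate arbitrarily close points. Existing proofs therefore pass to squared distances, where the replaced example creates a cross term that takes further work to remove. We show that this detour is unnecessary. Table 1 compares the arguments.

| Reference | Losses treated | Quantity tracked | Argument |
|---|---|---|---|
| Hardt et al. (2016); Farnia and Ozdaglar (2021) | Smooth | Distance | Linear recursion |
| Bassily et al. (2020) | Nonsmooth | Squared distance | Nonlinear recursion, solved by a two-case induction on the running maximum |
| Lei et al. (2021); Yang et al. (2022) | Both, separately | Squared distance | Two recursions, each with a case split on the sampled indices and a tuned Young inequality |
| Zeng et al. (2026) | General conditions, applied to smooth losses | Squared distance | Three Lipschitz-type conditions and a stepsize restriction |
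| This paper | Both at once | Distance with a floor | One linear recursion |

*Table 1: Summary of stability arguments. Hardt et al. and Bassily et al. study minimization.*

Our contributions are as follows.

- We prove both parts of the theorem of Yang et al. for every mini-batch size, without invoking any stability, generalization or convergence theorem.
- We show that the nonsmooth part needs no argument of its own. It follows from the smooth calculation on replacing the smoothness constant by $2\sqrt n$, which also explains the iteration count $n^2$.

### 1.1 Motivating Examples

**AUC Maximization.** With the square loss and a linear scorer, this task can be written as a smooth convex-concave problem (Ying et al., 2016).

**Robust Optimization and Fairness.** Minimizing the worst risk over several groups is a minimax problem whose dual variable weights the groups (Mohri et al., 2019). For linear models with the hinge loss, it is convex-concave and nonsmooth.

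### 1.2 Related Work

**Convergence analysis for SGDA.** Our Lemma 1 is the classical telescoping argument, as in Nemirovski et al. (2009). The monotonicity of the descent-ascent field is also classical (see Rockafellar, 1976).

**Stability and generalization of non-private SGD and SGDA.** We use three known ideas here.

- Exchanging a training example with a test example is the argument of Bousquet and Elisseeff (2002). Zhang et al. (2021) and Lei et al. (2021) applied it to the weak primal-dual risk.
- The linear recursion for coupled runs is due to Hardt et al. (2016). The expansion factor $\sqrt{1+\eta^2L^2}$ for smooth games appears in Farnia and Ozdaglar (2021).
- Monotonicity makes a nonsmooth step increase squared distances only at second order in the stepsize (Bassily et al., 2020; Lei and Ying, 2020).

Treating a nonsmooth function as smooth up to a tolerance is familiar from optimization (Nesterov, 2015). In stability analysis, Xiao et al. (2022) allow an additive error in the smoothness inequality. Zeng et al. (2026) allow one in its squared, averaged form, which is the closest relative of our condition (6). The step we have not seen elsewhere is to put the tolerance, as a floor, into the tracked distance itself. This is what keeps the recursion linear.

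**DP-SGD and DP-SGDA.** Bassily et al. (2020) obtained the rate $\beta$ for nonsmooth minimization by noisy SGD. For minimax problems, Boob and Guzmán (2021) analyzed extragradient and proximal methods and proved a matching lower bound. Zhang et al. (2022) used phased output perturbation, and Bassily et al. (2023) used recursive regularization to bound the strong primal-dual risk. These minimax results concern other algorithms and do not give the theorem considered here.

## 2 Problem Formulation

### 2.1 Assumptions and Notations

Write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Throughout, $f$ is *convex-concave*: for each $z$, it is convex in $w$ and concave in $v$. Where $f$ is not differentiable, $\nabla_wf$ and $\nabla_vf$ denote fixed choices of a subgradient and a supergradient. All maps are measurable and $F$ is finite.

**Assumption 1 (A1).** For each $z$, the function $f$ is $G_w$-Lipschitz in $w$ and $G_v$-Lipschitz in $v$, with $\|\nabla_wf\|\le G_w$ and $\|\nabla_vf\|\le G_v$.

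The gradient bounds are automatic at interior points. Yang et al. likewise use them as part of Lipschitz continuity.

Put $u=(w,v)$ and $\mathcal U=\mathcal W\times\mathcal V$, let $D$ be the diameter of $\mathcal U$, and define

$$
g(u;z)=\big(\nabla_wf(w,v;z),\,-\nabla_vf(w,v;z)\big),\qquad G=\sqrt{G_w^2+G_v^2}.
$$

Under (A1) we have $\|g\|\le G$. The next assumption is smoothness, labeled (A3) by Yang et al.

**Assumption 2 (A2).** For all $u,u'\in\mathcal U$ and all $z$, we have $\|g(u;z)-g(u';z)\|\le L\|u-u'\|$.

### 2.2 DP-SGDA Algorithm

The noise levels are those of Yang et al.:

$$
\sigma_w=\frac{c_wG_w\sqrt{T\log(1/\delta)}}{n\epsilon},\qquad
\sigma_v=\frac{c_vG_v\sqrt{T\log(1/\delta)}}{n\epsilon},
$$

where $c_w,c_v$ are constants. The Euclidean projection $\Pi$ onto $\mathcal U$ is nonexpansive and acts separately on $w$ and $v$. The primal and dual updates can therefore be written as one.

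> **Algorithm 1 (DP-SGDA).** The inputs are $S$, a batch size $m$, a number of iterations $T$, a stepsize $\eta$, and a fixed point $u_1\in\mathcal U$. For $t=1,\dots,T$, using fresh independent randomness:
>
> 1. Draw $i_t^1,\dots,i_t^m$ uniformly from $[n]$ with replacement, and set $g_t(\cdot)=\frac1m\sum_{j=1}^m g(\cdot\,;z_{i_t^j})$.
> 2. Draw $\xi_t\sim\mathcal N\big(0,\operatorname{diag}(\sigma_w^2I_{d_1},\sigma_v^2I_{d_2})\big)$.
> 3. Set $u_{t+1}=\Pi\big(u_t-\eta(g_t(u_t)+\xi_t)\big)$.
>
> Output $\bar u_T=(\bar w_T,\bar v_T)=\frac1T\sum_{t=1}^Tu_t$.

With $c_0=\max\{c_w,c_v\}$, the noise satisfies

$$
\nu^2:=\mathbb E\|\xi_t\|^2=d_1\sigma_w^2+d_2\sigma_v^2\le c_0^2G^2T\beta^2. \tag{1}
$$

### 2.3 Measures of Utility

**Definition 1 (Weak Primal-Dual Risk).** With expectations over the sample and the algorithm,

$$
\triangle^w(\bar w_T,\bar v_T)=\max_{v\in\mathcal V}\mathbb E[F(\bar w_T,v)]-\min_{w\in\mathcal W}\mathbb E[F(w,\bar v_T)].
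$$

For $u=(w,v)$ and $u'=(w',v')$, define the gap

$$
\Gamma(u,u';z)=f(w,v';z)-f(w',v;z).
$$

It is convex in $u$. By (A1) and the Cauchy–Schwarz inequality, it is also $G$-Lipschitz in $u$. If $\tilde z\sim\mathcal D$ is a test example independent of everything else, then

$$
\triangle^w(\bar w_T,\bar v_T)=\max_{u\in\mathcal U}\mathbb E\,\Gamma(\bar u_T,u;\tilde z). \tag{2}
$$

Adding the subgradient inequality in $w$ and the supergradient inequality in $v$, both at $(w,v)$, gives

$$
\Gamma(u,u';z)\le\langle g(u;z),u-u'\rangle. \tag{3}
$$

Since $\Gamma(u,u';z)+\Gamma(u',u;z)=0$, using (3) in both orders gives monotonicity:

$$
\langle g(u;z)-g(u';z),u-u'\rangle\ge0. \tag{4}
$$

## 3 Main Results

The following is Theorem 2 of Yang et al. (2022), including the dependence on $G$ and $D$ given in their appendix.

**Theorem 1.** *Let $f$ be convex-concave, let $\mathcal W$ and $\mathcal V$ be bounded, and let $m\ge1$ be arbitrary. Suppose that either*

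*a) (A1) and (A2) hold, $T\asymp n$, and $\eta\asymp1/\max\{\sqrt n,\sqrt{d\log(1/\delta)}/\epsilon\}$; or*

*b) (A1) holds, $T\asymp n^2$, and $\eta\asymp1/\big(n\max\{\sqrt n,\sqrt{d\log(1/\delta)}/\epsilon\}\big)$.*

*Then the output of Algorithm 1 obeys*

$$
\triangle^w(\bar w_T,\bar v_T)=\mathcal O\Big((G^2+D^2)\max\Big\{\frac1{\sqrt n},\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big\}\Big). \tag{5}
$$

*The hidden constant depends only on $c_0$, the constants in $\asymp$, and, in Part a), on $L$.*

The complete proof is in Appendix A. It uses smoothness only through the following condition, with a constant $\Lambda$ and a floor $\theta\ge0$:

$$
\|g(u;z)-g(u';z)\|\le\Lambda\max\{\|u-u'\|,\theta\}\qquad\text{for all }u,u',z. \tag{6}
$$

Take $\theta=G/\sqrt n$. In Part a), condition (6) holds with $\Lambda=L$. In Part b), it holds with $\Lambda=2\sqrt n$, because its left side is at most $2G=\Lambda\theta$.

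The proof tracks the maximum on the right of (6) along two runs. In each step, this quantity is multiplied by at most $\sqrt{1+\eta^2\Lambda^2}$, and the replaced example adds at most $2\eta G/n$ on average. The floor costs only order $G^2/\sqrt n$ in risk, which the target rate already allows.

**Remark 1.** Lemma 2 below yields both known generalization estimates. For smooth losses, the choice $\theta=0$, $\Lambda=L$ gives $2G^2e^{\eta^2L^2T/2}\eta T/n$. For Lipschitz losses, the choice $\theta=2G\eta\sqrt T$, $\Lambda=2G/\theta$ gives $2\sqrt e\,G^2\eta(\sqrt T+T/n)$. These are no larger than the two bounds proved separately in Lemma 6 of Yang et al.

**Remark 2.** Suppose that (A1) holds and $\|g(u;z)-g(u';z)\|\le H\|u-u'\|^\alpha$ for some $\alpha\in(0,1)$. Then (6) holds with $\Lambda=H\theta^{\alpha-1}$. For fixed $G$ and $H$, inequality (9) below gives the same rate with $T\asymp n^{2-\alpha}$ and $\eta\asymp1/(T\beta)$. The two parts of Theorem 1 are the endpoints of this family.

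**Remark 3.** Theorem 1, like the original, is a utility statement at the prescribed noise levels. Yang et al. state the privacy guarantee and their nonconvex bounds as separate theorems. We neither use nor reprove those.

## 4 Conclusion

We gave a single proof of the smooth and nonsmooth utility bounds for convex-concave DP-SGDA. Once distances below $G/\sqrt n$ are rounded up to that value, the linear stability recursion for smooth losses applies to all Lipschitz losses. It would be interesting to see whether the same device shortens the nonsmooth analysis of other methods, such as extragradient or decentralized SGDA.

## Appendix A: Proofs for Section 3

Throughout, (A1) holds and $u\in\mathcal U$ is a fixed nonrandom point.

### A.1 Estimation of Optimization Error

**Lemma 1.** *The iterates satisfy*

$$
\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\,\Gamma(u_t,u;z_i)\le\frac{D^2}{2\eta T}+\frac\eta2(G^2+\nu^2).
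$$

*Proof.* Given $S$ and $u_t$, the vector $g_t(u_t)+\xi_t$ has mean $\frac1n\sum_ig(u_t;z_i)$ and second moment at most $G^2+\nu^2$. Since $\Pi$ is nonexpansive and fixes $u$,

$$
\mathbb E\|u_{t+1}-u\|^2\le\mathbb E\|u_t-u\|^2-\frac{2\eta}n\sum_{i=1}^n\mathbb E\langle g(u_t;z_i),u_t-u\rangle+\eta^2(G^2+\nu^2).
$$

Apply (3), sum over $t$, use $\|u_1-u\|\le D$, and divide by $2\eta T$. ∎

### A.2 Estimation of Generalization Error

**Lemma 2.** *If (6) holds, then for every $t\in[T]$ and $i\in[n]$,*

$$
\mathbb E\,\Gamma(u_t,u;\tilde z)-\mathbb E\,\Gamma(u_t,u;z_i)\le G\,e^{\eta^2\Lambda^2T/2}\Big(\theta+\frac{2G\eta T}n\Big).
$$

*Proof.* Run the algorithm again with $z_i$ replaced by $\tilde z$, using the same indices and the same noise. Denote its iterates and batch fields by $u_t'$ and $g_t'$. Set

$$
r_t=\max\{\|u_t-u_t'\|,\theta\},\qquad q=\sqrt{1+\eta^2\Lambda^2}.
$$

The average $g_t$ inherits (4) and (6). Expanding the square therefore gives

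$$
\big\|u_t-u_t'-\eta\big(g_t(u_t)-g_t(u_t')\big)\big\|^2\le\|u_t-u_t'\|^2+\eta^2\Lambda^2r_t^2\le q^2r_t^2.
$$

The projection is nonexpansive and the common noise cancels, so by the triangle inequality,

$$
\|u_{t+1}-u_{t+1}'\|\le q\,r_t+\eta\|g_t(u_t')-g_t'(u_t')\|. \tag{7}
$$

The right side of (7) is at least $\theta$, so it also bounds $r_{t+1}$.

The last norm in (7) is at most $2G/m$ times the number of occurrences of $i$ in the batch. That number has mean $m/n$. Hence

$$
\mathbb E\,r_{t+1}\le q\,\mathbb E\,r_t+\frac{2G\eta}n,\qquad r_1=\theta.
$$

Since $1\le q\le e^{\eta^2\Lambda^2/2}$, it follows for $t\le T$ that

$$
\mathbb E\,r_t\le e^{\eta^2\Lambda^2T/2}\Big(\theta+\frac{2G\eta T}n\Big). \tag{8}
$$

Finally, exchanging the i.i.d. examples $z_i$ and $\tilde z$ shows that $(u_t,\tilde z)$ and $(u_t',z_i)$ have the same law. As $\Gamma$ is $G$-Lipschitz in its first argument,

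$$
\mathbb E\,\Gamma(u_t,u;\tilde z)=\mathbb E\,\Gamma(u_t',u;z_i)\le\mathbb E\,\Gamma(u_t,u;z_i)+G\,\mathbb E\,r_t.
$$

Together with (8), this proves the lemma. ∎

### A.3 Proof of Theorem 1

By convexity, $\Gamma(\bar u_T,u;\tilde z)\le\frac1T\sum_t\Gamma(u_t,u;\tilde z)$. Average Lemma 2 over $t$ and $i$, add Lemma 1, and maximize over $u$. By (2),

$$
\triangle^w(\bar w_T,\bar v_T)\le\frac{D^2}{2\eta T}+\frac\eta2(G^2+\nu^2)+G\,e^{\eta^2\Lambda^2T/2}\Big(\theta+\frac{2G\eta T}n\Big).
$$

Take $\theta=G/\sqrt n$ and put $c=\eta T\beta$. Since $\beta\ge1/\sqrt n$, we have $\theta\le G\beta$ and $\eta T\le c\sqrt n\le cn\beta$. Substituting these bounds and (1) yields

$$
\triangle^w(\bar w_T,\bar v_T)\le\beta\left[\frac{D^2}{2c}+\frac{cG^2}2\Big(\frac nT+c_0^2\Big)+(1+2c)\,G^2\exp\Big(\frac{c^2\Lambda^2n}{2T}\Big)\right]. \tag{9}
$$

The maximum appearing in the stepsizes of Theorem 1 equals $n\beta$. Thus both parts have $c\asymp1$ and $n/T=\mathcal O(1)$.

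As noted after (6), we may take $\Lambda=L$ in Part a), where $T\asymp n$, and $\Lambda=2\sqrt n$ in Part b), where $T\asymp n^2$. Either way $\Lambda^2n/T=\mathcal O(1)$. The bracket in (9) is therefore $\mathcal O(G^2+D^2)$, which proves (5). ∎
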